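# How far can the zero-discount feedback be corrected? Sharp worst-case bounds for n-term formulas in one-stock harvesting

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Sandal and Berge approximate an optimal harvest rule by adding to the zero-discount feedback either a constant or a few terms of a series in the discount rate. We determine the worst-case limit of all corrections of this kind. The models have one stock, a quadratic return, uniformly bounded data, a unique interior equilibrium and no moratorium. A correction is a combination of $n$ functions of the stock, chosen freely for the model, with coefficients that depend arbitrarily on the discount rate. It must serve all initial stocks and all rates in $(0,D]$. For $n\ge2$ and small $D$, the best relative error that can be guaranteed is of exact order $D^{3/2}n^{-3}$. We also construct one smooth concave model in which no finite correction has an order above $3/2$, and a polynomial model in which adding a constant already gives the best order, $9/5$.

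**Contents**

1. Introduction
2. A Class of Harvest Problems. Formulas and Errors
3. Equivalent Representation
4. Upper Bounds on the Error
5. Lower Bounds and Examples
6. Summary and Conclusions

## 1 Introduction

Without discounting, the optimal feedback $u_0$ of a one-stock harvest problem is found from an algebraic equation [5]. For a discount rate $\delta>0$, Sandal and Berge [1] propose to *lift* $u_0$ by a constant, so that it passes through the exact equilibrium. Under a sign condition on a bounding function, they bound the relative error by a multiple of $\delta\Delta+\Delta^2$, where $\Delta$ is the size of the lift. This is $\mathcal O(\delta^2)$ when $\Delta=\mathcal O(\delta)$, as it is at a nondegenerate maximum of the sustainable rent. For greater accuracy they use the series $u_0+\delta u_1+\cdots$ of [2].

Both devices have the form

$$u(x)=\max\Big\{0,\;u_0(x)+\sum_{i=1}^n c_i(\delta)\,b_i(x)\Big\}.\tag{1}$$

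So do expansions in any fixed basis, and interpolation between exact solutions computed at $n$ reference rates. We ask what the best choice of $b_i$ and $c_i$ can achieve. For the class of Sec. 2, with $n\ge 2$ and $D$ small, the worst-case relative error on $0<\delta\le D$ is $D^{3/2}n^{-3}$, up to constant factors.

The closest later work is the iteration of Sandal and Berge [3] and Sandal [4], which constructs approximations with error bounds. Ni [6] shows that degenerate equilibria slow the convergence of value functions as $\delta\to0$. Preiss and Sukhatme [7] count the fixed controllers needed to serve a family of linear-quadratic problems. Our quantity is a version of the Kolmogorov width of a parametric family [8], with closed-loop loss in place of a norm. We know of no earlier lower bound for the formulas (1), and of no upper bound that is uniform in $n$, $\delta$ and the curvature of the rent.

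Several tools are borrowed. Bounding functions are due to Krotov [9]. The upper bound uses dyadic stopping as in [10], separation into near and far regions as in [11], and the merging of many terms into one as in hashing [12]. The lower bound ends with the trace inequality for rank, used as in [13].

Sec. 2 contains the definitions, and Sec. 3 expresses the loss as an integral. The upper bound is proved in Sec. 4. Sec. 5 gives the lower bound, the main result (Proposition 5.2) and two examples. Sec. 6 discusses their scope.

## 2 A Class of Harvest Problems. Formulas and Errors

As in [1], the problem is to maximize

$$I=\int_0^\infty e^{-\delta t}\,\Pi\,dt,\qquad \Pi=\gamma(x)u-\Gamma(x)u^2,\qquad \dot x=g(x)-u,\quad u\ge0 .$$

Trajectories are absolutely continuous and stay in the interval of stocks under consideration, which is rescaled to $X=[0,1]$. Put

$$S\stackrel{def}{=}\gamma g-\Gamma g^2,\qquad \mu\stackrel{def}{=}\gamma-2\Gamma g,\qquad r\stackrel{def}{=}S'/\mu .$$

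The equilibrium $x^{**}$ solves $r=\delta$, and the maximizer $x^*$ of $S$ solves $r=0$. The zero-discount feedback is

$$u_0=g+\operatorname{sgn}(x-x^*)\sqrt{(S(x^*)-S)/\Gamma}.$$

**Definition 2.1 The class $\mathcal M(D)$.** *Fix $K\ge2$. A model with $g,\gamma,\Gamma\in C^1(X)$ belongs to $\mathcal M(D)$ if*

1. *$K^{-1}\le g,\Gamma,\mu,S\le K$ and $|r|\le K$;*
2. *$r$ is strictly decreasing, with $r(0)>D$ and $r(1)<0$;*
3. *$u_0\ge0$ on $X$.*

When $\gamma$ and $\Gamma$ are constant we have $r=g'$, so the monotonicity in condition 2 is strict concavity of $g$. Condition 3 is also assumed in [1, Proposition 5.2].

**Definition 2.2 Formulas and errors.** *An $n$-term formula is a rule (1) with Borel functions $b_i$ and arbitrary functions $c_i$, all of which may depend on the model. Its loss $\ell(\delta)$ is the supremum, over initial stocks, of the optimal value minus the closed-loop return. Its relative error is $E(\delta)\stackrel{def}{=}\delta\,\ell(\delta)/S(x^{**})$. Finally,*

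$$\mathcal E_n(D)\stackrel{def}{=}\sup_{\mathcal M(D)}\ \inf_{n\text{-term formulas}}\ \sup_{0<\delta\le D}E(\delta).$$

The normalization of $E$ is that of [1]. If there are several closed-loop trajectories, the supremum of their returns is used. If there is none, the loss is infinite. The formulas we construct have unique trajectories.

Throughout, $c$ and $C$ are positive constants that depend only on $K$ and may change from line to line. We assume $D\le D_0$, where $D_0=D_0(K)\le 1$ is sufficiently small.

## 3 Equivalent Representation

### 3.1 The optimal speed

Introduce

$$z\stackrel{def}{=}\int_x^1\sqrt\Gamma\in[0,\Lambda],\qquad v\stackrel{def}{=}-\dot z=\sqrt\Gamma\,(g-u),\qquad p\stackrel{def}{=}\mu/\sqrt\Gamma .$$

We regard all data as functions of $z$. Then $r$ is increasing, $S_z=-pr$ and $\Pi=S-pv-v^2$. Let $z_\delta$ solve $r=\delta$.

Our basic equation is

$$(w^2)'+2\delta w=f,\qquad w\ge0,\tag{2}$$

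with $f\ge0$ continuous. As an equation for $w^2$, its right-hand side $f-2\delta\sqrt{w^2}$ is nonincreasing in the unknown. Forward solutions therefore exist, are unique, depend continuously on the initial value and obey the comparison principle. If $w$ goes from $w_1$ to $w_2$ over an interval of length $b$, then

$$f\le F\ \Longrightarrow\ w_2^2\le w_1^2+Fb\quad\text{and}\quad w_2\le\max\{w_1,F/(2\delta)\},\tag{3}$$

$$f\ge F\ \Longrightarrow\ w_2^2\ge\min\{w_1^2+Fb/2,\;F^2/(4\delta)^2\}.\tag{4}$$

For (4), notice that $(w^2)'\ge F/2$ wherever $w\le F/(4\delta)$.

On each side of $z_\delta$, solve (2) outward from $z_\delta$, with initial value $0$ and $f=p|r-\delta|$. Put $v_\delta=\operatorname{sgn}(z-z_\delta)\,w$. Then $|v_\delta|\le C$ and

$$(v_\delta^2)_z+2\delta v_\delta=p(r-\delta).\tag{5}$$

For $\delta=0$ we get the increasing function $v_0=\sqrt\Gamma(g-u_0)$. With $\Delta\stackrel{def}{=}v_0(z_\delta)$, integration gives

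$$v_\delta^2=v_0^2-\Delta^2-\delta\int_{z_\delta}^z(p+2v_\delta).\tag{6}$$

In particular $v_\delta\le\max\{0,v_0\}\le\sqrt\Gamma g$, so $v_\delta$ corresponds to a nonnegative harvest.

**Proposition 3.1 Loss identity.** *For $0<\delta\le D$ the feedback $v_\delta$ is optimal, and any admissible process loses exactly*

$$\int_0^\infty e^{-\delta t}\big(v-v_\delta(z)\big)^2dt .$$

**Proof:** Let $W=(S+v_\delta^2)/\delta$. By (5), $W_z=-p-2v_\delta$. Hence

$$\frac{d}{dt}\big(e^{-\delta t}W\big)+e^{-\delta t}\Pi=-e^{-\delta t}(v-v_\delta)^2 .$$

Integrate, using that $W$ is bounded. Q.E.D.

### 3.2 Bounds on accuracy

An $n$-term formula now reads $v=\min\{\sqrt\Gamma g,\bar v\}$. Here $\bar v\in v_0+\mathcal V$, where $\mathcal V$ is a linear space of dimension at most $n$ that does not depend on $\delta$.

Call $\bar v$ *regular* if it is bounded and piecewise continuous, has the sign of $z-z_\delta$, and is bounded away from zero outside every neighbourhood of $z_\delta$.

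**Proposition 3.2 Upper estimate.** *If $\bar v$ is regular, then*

$$\ell(\delta)\le\int_0^\Lambda\frac{(\bar v-v_\delta)^2}{|\bar v|}\,dz .$$

**Proof:** The trajectory is unique and moves monotonically towards $z_\delta$. It stays there if it arrives. Drop the discount factor in Proposition 3.1 and substitute $dt=|dz|/|v|$. Where truncation acts we have $0\le v_\delta\le v\le\bar v$, and $(v-v_\delta)^2/v$ increases with $v$ in this range. Q.E.D.

**Proposition 3.3 Lower estimate.** *Let $\Omega$ be an interval of length $b$ on one side of $z_\delta$. Suppose that $|v_\delta|\ge a>0$ on $\Omega$ and at all points beyond it. For any Borel feedback $v=v_\delta+\eta$,*

$$\ell(\delta)\ge e^{-2\delta b/a}\min\Big\{\frac{ab}2,\ \int_\Omega\frac{\eta^2}{|v_\delta|+|\eta|}\,dz\Big\}.$$

**Proof:** Start at the far end of $\Omega$ and put $T=2b/a$. If the trajectory has not reached the near end by time $T$, then $\int_0^T|\eta|\,dt\ge aT-b=b$. By Cauchy–Schwarz, $\int_0^T\eta^2dt\ge ab/2$.

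Otherwise the trajectory covers $\Omega$. Since $|\dot z|\le|v_\delta|+|\eta|$, a change of variables bounds the integral over $\Omega$ by $\int_0^T\eta^2dt$. In both cases Proposition 3.1 gives the claim. Q.E.D.

## 4 Upper Bounds on the Error

In this section the model is any member of $\mathcal M(D)$.

### 4.1 Two terms

**Proposition 4.1 A two-term formula.** *The choice $\bar v=v_0-\Delta+\sqrt\delta\,(z-z_\delta)$ has $E(\delta)\le C\delta^{3/2}$ for $0<\delta\le D$.*

For constant $\Gamma$ this is the lifted rule of [1] with the extra harvest $\sqrt\delta\,(x-x^{**})$.

**Proof:** Put $\alpha=v_0-\Delta$ and $\zeta=|z-z_\delta|$. The function $\bar v$ is regular, with $|\bar v|=|\alpha|+\sqrt\delta\,\zeta$. Also $\Delta^2=\int_{z_0}^{z_\delta}pr\le C\delta$. By (6),

$$|v_\delta^2-\alpha^2|\le2\Delta|\alpha|+C\delta\zeta\le C\sqrt\delta\,|\bar v| .$$

Clearly $|\bar v^2-\alpha^2|\le C\sqrt\delta\,|\bar v|$ as well. Since $\bar v$ and $v_\delta$ have the same sign,

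$$(\bar v-v_\delta)^2\le|\bar v^2-v_\delta^2|\le C\sqrt\delta\,|\bar v| .$$

Proposition 3.2 gives $\ell\le C\sqrt\delta$. Q.E.D.

For large $n$ we first build a formula with the required accuracy but too many terms. We then let well-separated discount rates share terms.

### 4.2 Interpolation on a shell

Until Sec. 4.5 we consider only $\delta\in J_0=(D/2,D]$. Bisect $J_0$ repeatedly. An interval $J$ of level $i$ has length $H=2^{-i-1}D$. Let $3J$ be the closed concentric interval of length $3H$, and define

$$Z(J)=r^{-1}(3J),\qquad Y(J)=Z(\text{parent of }J),\qquad Y(J_0)=[0,\Lambda].$$

The *shell* of $J$ is $Y(J)\setminus Z(J)$. It has at most two components. Choose the integer $l\ge0$ for which $\nu=2^{-l}\Lambda$ satisfies $\nu/2<|Y(J)|\le\nu$. We call $(i,l)$ the *type* of $J$, and we put

$$A\stackrel{def}{=}\min\{\sqrt{H\nu},\,H/D\}.$$

By (3), there is a constant $C_1$ such that for $\delta\in J$ and $z\in Z(J)$,

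$$|v_\delta(z)|\le C_1\min\{\sqrt{H|z-z_\delta|},\,H/D\}\le C_1A.\tag{7}$$

**Proposition 4.2 Interpolation.** *For $\delta\in J$ and $k\ge0$ there are bounded continuous functions $v_{\delta,k}$ on the shell of $J$, with the sign of $v_\delta$, that have the following properties.*

1. *$|v_{\delta,k}|\ge c|v_\delta|$, and the integral of $(v_{\delta,k}-v_\delta)^2/|v_{\delta,k}|$ over the shell is at most $C16^{-k}A\nu$.*
2. *Put $v_{\delta,-1}=0$. There is a list of at most $C2^k$ functions, independent of $\delta\in J$, of which $v_{\delta,k}-v_{\delta,k-1}$ is a linear combination. The absolute values of the coefficients sum to at most $2$. If $J\neq J_0$, the functions in the list are bounded by $C4^{-k}A$.*

**Proof:** Treat each component separately. Let $\zeta\le\nu$ be the distance from $Z(J)$, and let $s(\zeta)$ be the distance from the value of $r$ to $J$. Then $s$ is nondecreasing, $H\le s\le C$, and $f=p|r-\delta|$ lies between $cs$ and $Cs$. If $J\ne J_0$, then also $s\le3H$.

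For $(\omega,\delta)\in[0,1]\times\bar J$, let $\Phi(\zeta;\omega,\delta)$ solve (2) with initial value $a=C_1A\omega^2$. By (7), $|v_\delta|=\Phi(\cdot\,;\omega(\delta),\delta)$ for some $\omega(\delta)\in[0,1]$.

*Size.* From (3),

$$\Phi\le C\min\{\sqrt{s\nu},\,s/D\}\le C\min\{1,\,As/H\}.\tag{8}$$

For $\zeta'\le\zeta$, (4) gives $\Phi(\zeta)\ge\min\{\Phi(\zeta'),cs(\zeta')/D\}$. Together with (8), this proves the first of the inequalities

$$\Phi(\zeta)\ge c\,\Phi(\zeta'),\qquad \Phi(\zeta)\ge cA\sqrt{\zeta/\nu}.\tag{9}$$

The second follows from (4) with $F=cH$.

*Derivatives.* For $a>0$ we have $\Phi>0$ and $\Phi'=f/(2\Phi)-\delta$. Let subscripts on $\Phi$ and $f$ denote partial derivatives, so that $f_\delta=\pm p$. With $q=f/(2\Phi^2)$,

$$\Phi_a'=-q\Phi_a,\qquad \Phi_{aa}'=-q\Big(\Phi_{aa}-\frac{2\Phi_a^2}{\Phi}\Big),$$

$$\Phi_\delta'=-q\Big(\Phi_\delta-\frac{\Phi(f_\delta-2\Phi)}f\Big),\qquad \Phi_{\delta\delta}'=-q\Big(\Phi_{\delta\delta}-\frac{2\Phi_\delta^2}\Phi+\frac{2f_\delta\Phi_\delta}f\Big).$$

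If $y'=-q(y-\psi)$ and $y(0)=0$, then $|y(\zeta)|\le\max_{[0,\zeta]}|\psi|$. Using (8) and (9), we obtain in turn

$$0\le\Phi_a\le1,\qquad|\Phi_{aa}|\le\frac Ca,\qquad|\Phi_\delta|\le\frac{C\min\{A,\Phi\}}H,\qquad|\Phi_{\delta\delta}|\le\frac{CA}{H^2}.\tag{10}$$

Hence $|\Phi_{\omega\omega}|=|2C_1A\Phi_a+4C_1Aa\Phi_{aa}|\le CA$.

*Interpolation.* Let $\Phi^{(k)}$ be the bilinear interpolant of $\Phi$ in $(\omega,\delta)$ on the uniform grid with $2^k\times2^k$ cells. The bounds on the second derivatives, with continuity at $\omega=0$, give

$$|\Phi^{(k)}-\Phi|\le C4^{-k}A.\tag{11}$$

Let $\Phi^\circ$ be the solution with $a=0$. By (9) and (10),

$$c(a+\Phi^\circ)\le\Phi\le a+\Phi^\circ ,$$

and $\Phi^\circ$ changes by a bounded factor as $\delta$ runs through $\bar J$. The interpolant of the convex function $a(\omega)$ is at least $a(\omega)$. Therefore $\Phi^{(k)}\ge c\Phi$.

Define $v_{\delta,k}=\pm\Phi^{(k)}(\cdot\,;\omega(\delta),\delta)$, with the sign of $v_\delta$. Property 1 follows from (11), since (9) gives $\int d\zeta/\Phi\le C\nu/A$.

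*The list.* We check that $\omega(\delta)$ is monotone. Let $\delta<\delta'$ belong to $J$. To the right of $z_{\delta'}$, comparison gives $|v_{\delta'}|\le|v_\delta|$ directly. To the left of $z_\delta$, within $Z(J)$, (7) gives $2|v_\delta|\le p$ because $D_0$ is small. There $w=|v_\delta|$ satisfies $(w^2)'+2\delta'w\le p(\delta'-r)$ in the outward direction, so $|v_\delta|\le|v_{\delta'}|$.

The graph of $\omega$ is therefore covered by at most $2^{k+1}$ cells. On each cell, $\Phi^{(k)}-\Phi^{(k-1)}$ is bilinear in the parameters, so it is a convex combination of its four corner values. These values, as functions of $\zeta$ and with the appropriate sign, form the list. They are bounded by (11) when $k\ge1$, and by (8) when $k=0$. Q.E.D.

### 4.3 A long formula

Let $n$ be large. Put $\epsilon=\sqrt D\,n^{-3}$, and let $k_*$ be the least integer with $2^{k_*}\ge n^{3/4}$.

Given $\delta$, follow the dyadic intervals $J_0\supset J_1\supset\cdots$ that contain it. Stop at the first one, $J_\tau$, for which $H^{1/2}|Z(J_\tau)|^{3/2}\le\epsilon$. The shells of $J_0,\dots,J_\tau$ and the *core* $Z(J_\tau)$ partition $[0,\Lambda]$.

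Call an interval *used* if it occurs in such a chain for some $\delta$. A used interval other than $J_0$ satisfies $(2H)^{1/2}\nu^{3/2}>\epsilon$. Its type thus has $i,l\le C\log n$.

On each shell put $\hat v=v_{\delta,k_*}$. On the core put

$$\hat v=A_c\,\frac{z-z_\delta}{\nu_c},\qquad \nu_c=|Z(J_\tau)|,\qquad A_c=\min\{\sqrt{H\nu_c},H/D\}\le A .$$

By (7), $v_\delta^2\le CA_c\sqrt{H|z-z_\delta|}$ on the core. Therefore

$$\int_{\rm core}\frac{(\hat v-v_\delta)^2}{|\hat v|}\le\int_{\rm core}\Big(|\hat v|+\frac{v_\delta^2}{|\hat v|}\Big)\le CH^{1/2}\nu_c^{3/2}\le C\epsilon .$$

The shell of level $i$ contributes at most $C16^{-k_*}\sqrt H\le C2^{-i/2}\epsilon$. So $\hat v$ is regular, $|\hat v|\ge c|v_\delta|$ outside the core, and

$$\int_0^\Lambda\frac{(\hat v-v_\delta)^2}{|\hat v|}\le C\epsilon.\tag{12}$$

Extend all listed functions by zero. To the list of $J_\tau$ for $k=0$, add the two functions $A_c$ and $A_c(z-\min Z(J_\tau))/\nu_c$, restricted to the core. Then $\hat v$ is a sum, over $i\le\tau$ and $k\le k_*$, of combinations from the $k$-th list of $J_i$. In each combination the absolute values of the coefficients sum to at most $4$.

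### 4.4 Sharing terms

Fix a type $(i,l)$, and put $j=\min\{i,l\}$ and $d=|i-l|$. Number its $M$ used intervals from left to right. A point lies in at most eight of their sets $Y(J)$, so $M\le16\cdot2^l$. Since also $M\le2^i$,

$$M\le16\cdot2^j,\qquad A\nu\le C\sqrt D\,2^{-2j-d/2}.\tag{13}$$

**Proposition 4.3 Separation.** *Let $m\ge100$, and let $J$ and $J'$ be used intervals of the same type, at least $m$ places apart. For $\delta\in J$ we have $|v_\delta|\ge c\,mA$ on $Y(J')$.*

**Proof:** Consider the intervals $J''$ of this type that lie between $J$ and $J'$, at $m/3$ to $2m/3$ places from $J$. On $Y(J'')$ the value of $r$ is within $3H$ of $J''$. These sets therefore lie between $z_\delta$ and $Y(J')$, and from them outward $|r-\delta|\ge mH/4$. Their union has length at least $cm\nu$. By (4), $|v_\delta|\ge c\min\{m\sqrt{H\nu},mH/D\}$ on $Y(J')$. Q.E.D.

**Proposition 4.4 Rates between $D/2$ and $D$.** *For $n\ge n_0(K)$ there is a space of dimension at most $Cn$ which, for every $\delta\in J_0$, contains a regular $\bar v$ with $\ell(\delta)\le C\sqrt D\,n^{-3}$.*

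**Proof:** For each type and each $k\le k_*$ define

$$R=n\,2^{-7k/6-d/12},\qquad m=\big\lceil\max\{n^{1/8},\,R^{5/4}2^{-j/4}\}\big\rceil .$$

Pad the $k$-th lists of this type with zeros so that they have equal length. Add together, entry by entry, the lists of those intervals whose numbers are congruent modulo $m$. Our space is spanned by all these sums.

*Dimension.* The dimension is at most $C\sum2^k\min\{M,m\}$, summed over types and $k$. The alternative $n^{1/8}$ in the definition of $m$ contributes at most $Cn^{7/8}\log^2n$. For fixed $k$ and $i-l$ we have

$$\sum_{j\ge0}\min\{2^j,R^{5/4}2^{-j/4}\}\le CR .$$

The other alternative thus contributes at most $Cn\sum_{k,d}2^{-k/6-d/12}\le Cn$.

*Unwanted terms.* In the expansion of $\hat v$, replace every listed function by the sum that contains it. This gives an element $\bar v=\hat v+\sum_{i,k}e_{i,k}$ of our space.

The term $e_{i,k}$ vanishes unless $m<M$. In particular it vanishes for $i=0$. Otherwise it is supported on at most $M/m$ sets $Y(J')$, with $J'$ at least $m$ places from $J_i$. These sets are disjoint from one another and from $Y(J_i)$, which contains the core. Hence $|e_{i,k}|\le C4^{-k}A$, and Proposition 4.3 gives

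$$|e_{i,k}|\le\frac{C|v_\delta|}m,\qquad\int\frac{e_{i,k}^2}{|v_\delta|}\le\frac{C16^{-k}MA\nu}{m^2}.\tag{14}$$

There are $\mathcal O(\log^2n)$ pairs $(i,k)$, and $m\ge n^{1/8}$. For large $n$ it follows that $|\sum e_{i,k}|\le|\hat v|/2$. So $\bar v$ is regular and $|\bar v|\ge|\hat v|/2$.

*Loss.* Insert (13) and $m\ge R^{5/4}2^{-j/4}$ in (14):

$$\int\frac{e_{i,k}^2}{|v_\delta|}\le C\sqrt D\,2^{-4k-d/2}R^{-3}\Big(\frac R{2^j}\Big)^{1/2}=C\epsilon\,2^{-k/2-d/4}\Big(\frac R{2^j}\Big)^{1/2}.$$

The condition $m<M$ forces $R\le16\cdot2^j$. The square roots of these bounds therefore have sum at most $C\sqrt\epsilon$ over $k$, $i-l$ and $j$. By Minkowski's inequality and (12),

$$\int\frac{(\bar v-v_\delta)^2}{|\bar v|}\le4\int\frac{(\hat v-v_\delta)^2}{|\hat v|}+C\int\frac{(\sum e_{i,k})^2}{|v_\delta|}\le C\epsilon .$$

Proposition 3.2 completes the proof. Q.E.D.

### 4.5 All discount rates

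**Proposition 4.5 Upper bound.** *For $n\ge2$ and $D\le D_0$ we have $\mathcal E_n(D)\le CD^{3/2}n^{-3}$.*

**Proof:** Apply Proposition 4.4 with $(2^{-i}D,\lceil2^{-i/2}n\rceil)$ in place of $(D,n)$, for all $i\ge0$ with $2^{-i/2}n\ge n_0$. Each application gives $E\le CD^{3/2}n^{-3}$ on its range of rates.

The remaining rates satisfy $\delta\le Dn_0^2/n^2$, and Proposition 4.1 gives the same bound for them. All these spaces, together with $v_0$, $1$ and $z$, span a space of dimension at most $C_2n$, for a constant $C_2$.

For $n\ge C_2$, use this construction with $\lfloor n/C_2\rfloor$ in place of $n$. For $2\le n<C_2$, use Proposition 4.1 alone. Q.E.D.

## 5 Lower Bounds and Examples

### 5.1 A special class of problems

From now on $\Pi=3u-u^2$. The growth function $g$ is smooth and strictly concave, has an interior maximum equal to $1$, and satisfies $|g'|\le1/10$. Then

$$z=1-x,\qquad r=g'(x),\qquad p=3-2g\in[1,1.2],\qquad S\in[1.89,2],$$

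and $u_0\ge0.9-\sqrt{0.11}>0$. Such a model belongs to $\mathcal M(D)$ whenever $g'(0)>D$. It is determined by the increasing function $r(z)$.

### 5.2 Oscillating curvature

Let $\rho(\zeta)\stackrel{def}{=}\zeta+\sin(2\pi\zeta)/(4\pi)$. Then $\frac12\le\rho'\le\frac32$ and $\rho(\zeta+1)=\rho(\zeta)+1$.

**Proposition 5.1 Local obstruction.** *There is an absolute constant $c_1>0$ with the following property. Let $N\ge4$ be an integer and $D\le D_0$. Suppose that a model of Sec. 5.1 satisfies*

$$r(\bar z+L\zeta/N)=\frac D2\Big(1+\frac{\rho(\zeta)}N\Big),\qquad0\le\zeta\le N,$$

*for some interval $[\bar z,\bar z+L]\subset(0,1)$. If $n+1<c_1N$, then every $n$-term formula has $E(\delta)\ge c(DL)^{3/2}N^{-3}$ for some $\delta\in[D/2,D]$.*

**Proof:** *Scaling.* We test the rates $\delta_j=\frac D2(1+j/N)$ for $j=0,\dots,N-3$. The equilibrium for $\delta_j$ is at $\zeta=j$. Put $\sigma=\sqrt{DL/2}/N$ and $w_j(\zeta)=v_{\delta_j}/\sigma$. Equation (5) becomes

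$$(w_j^2)'+2\kappa_jw_j=f_j\stackrel{def}{=}p\,\rho(\zeta-j),\qquad\kappa_j=\delta_j\sqrt{2L/D}\le\sqrt{2D}.$$

On this interval $1\le p\le1+2D$ and $|dp/d\zeta|\le C/N$, so $|f_j'|\le C$. By (3) and (4),

$$c|\zeta-j|\le|w_j|\le C|\zeta-j|.\tag{15}$$

From $w_j'=f_j/(2w_j)-\kappa_j$ we get $|w_j'|\le C$. Differentiating once more gives $|w_j''|\le C/|\zeta-j|$.

*Second differences.* Write $\nabla w(\zeta)=2w(\zeta+\frac12)-w(\zeta)-w(\zeta+1)$. The preceding bounds give

$$|\nabla w_j(\zeta)|\le\frac C{1+|\zeta-j|}.\tag{16}$$

For $1\le\xi\le3$, integration of the equation yields

$$w_j(j+\xi)=\sqrt{\frac{\xi^2}2+\frac{\sin^2\pi\xi}{4\pi^2}}+\mathcal O(\sqrt D).$$

The square root equals $\xi/\sqrt2$ at $\xi=1$ and $\xi=2$, and exceeds it at $\xi=3/2$. So there are absolute constants $c_0>0$ and $\theta_0\in(0,\frac18)$ such that

$$\nabla w_j(j+1+\theta)\ge c_0\qquad\text{for }\theta_0\le\theta\le2\theta_0.\tag{17}$$

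*Consequences of a small loss.* Suppose that $\ell(\delta_j)\le\beta\sigma L/N^2$ for all $j$, where $\beta$ is a small absolute constant. Write the feedback of the formula as $v=\sigma(w_j+\eta_j)$.

Let $G_j=\{\zeta\in[0,N]:|\zeta-j|\ge\theta_0\}$. On each side of $j$, cover $G_j$ by intervals $\Omega=\{d/2\le\pm(\zeta-j)\le d\}$. Here $d$ starts as the distance from $j$ to the end of $[0,N]$ and is halved as long as $d\ge\theta_0$.

By (15), Proposition 3.3 applies to $\Omega$ with $b=Ld/(2N)$ and $a=c\sigma d$, and then $\delta_jb/a\le C$. For small $\beta$ the first entry of its minimum is too large to be compatible with the assumed loss. Hence

$$\int_\Omega\frac{\eta_j^2}{|w_j|+|\eta_j|}\,d\zeta\le\frac{C\beta}N .$$

Let $B_j=\{\zeta\in G_j:|\eta_j|>|w_j|\}$. The integrand is at least $cd$ on $B_j\cap\Omega$, and at least $c\eta_j^2/d$ on the rest of $G_j\cap\Omega$. Summing the two geometric series in $d$ gives

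$$|B_j|\le\frac{C\beta}N,\qquad\int_{G_j\setminus B_j}\eta_j^2\,d\zeta\le C\beta.\tag{18}$$

*Sampling.* Consider the points $\theta+i/2$ for $2\le i\le2N-2$. As $\theta$ runs through $[\theta_0,2\theta_0]$, they sweep disjoint intervals that lie in every $G_j$. By (18), the set of $\theta$ for which some point lies in some $B_j$ has measure at most $C\beta$. For small $\beta$, averaging over the other values gives a $\theta$ for which no point lies in any $B_j$ and

$$\sum_{i,j}\eta_j(\theta+i/2)^2\le C\beta N.\tag{19}$$

At these points $|v|\le2|v_{\delta_j}|\le C\sqrt D<g$. Truncation is therefore inactive there, and $v=\bar v$.

*Rank.* Form the matrix

$$T_{jk}=\nabla(w_j+\eta_j)(k+1+\theta),\qquad0\le j,k\le N-3 .$$

Its rows are images of elements of $v_0+\mathcal V$ under one linear map, so $\operatorname{rank}T\le n+1$. By (16) and (19), $\sum T_{jk}^2\le CN$. By (17), (19) and Cauchy–Schwarz,

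$$\operatorname{tr}T\ge c_0(N-2)-C\sqrt\beta\,N\ge c_0N/4 .$$

The trace is at most the sum of the singular values, so $(\operatorname{tr}T)^2\le\operatorname{rank}T\cdot\sum T_{jk}^2$. This gives $n+1\ge c_1N$ for an absolute constant $c_1$.

If $n+1<c_1N$, some $j$ must therefore have $\ell(\delta_j)>\beta\sqrt{D/2}\,L^{3/2}N^{-3}$. Multiply by $\delta_j/S(x^{**})\ge D/4$. Q.E.D.

### 5.3 The exact order

**Proposition 5.2 Main result.** *There are $c,C,D_0>0$, depending only on $K$, such that for all $n\ge2$ and $0<D\le D_0$,*

$$c\,\frac{D^{3/2}}{n^3}\ \le\ \mathcal E_n(D)\ \le\ C\,\frac{D^{3/2}}{n^3}.$$

*The lower bound holds already for $\Pi=3u-u^2$ and an analytic growth function, depending on $n$ and $D$, with $-3D\le g''\le-D$.*

**Proof:** The upper bound is Proposition 4.5. For the lower bound, let $N\ge4$ be the least integer with $n+1<c_1N$, and take

$$r(z)=\frac D{2N}\,\rho\Big(\frac{N(z-\frac14)}L\Big),\qquad L=\frac14 .\tag{20}$$

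This function increases from $-D/2$ to $3D/2$, with slope between $D$ and $3D$. Proposition 5.1 applies with $\bar z=\frac14+L$. Q.E.D.

Comment: Taking $L=10D$ in (20) gives models with $-\frac3{40}\le g''\le-\frac1{40}$. So even when the curvature lies between fixed negative constants, no $n$-term formula can guarantee an error below $c(D/n)^3$.

### 5.4 Two Examples

The models above change with $n$ and $D$. The next two are fixed.

**Proposition 5.3 One smooth model.** *Let $\varphi(\delta)>0$ tend to zero as $\delta\to0$. There is a model of Sec. 5.1, with $g\in C^\infty$, in which every formula with finitely many terms satisfies*

$$\limsup_{\delta\to0}\frac{E(\delta)}{\varphi(\delta)\,\delta^{3/2}}=\infty .$$

**Proof:** For $k\ge1$ put $L_k=4^{-k}$ and $N_k=k+3$. With $y=z-\frac14$, let

$$r_k(y)=\frac{D_k}{2N_k}\,\rho(N_ky/L_k),$$

where $D_1\le D_0$ and $D_{k+1}\le D_k/12$. Then $r_{k+1}\le r_k$ for $y>0$.

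Set $r=r_k$ on $[L_k,2L_k]$, and $r=r_1$ for $y\ge\frac12$. On $[L_k/2,L_k]$ set $r=(1-\chi_k)r_{k+1}+\chi_kr_k$, where $\chi_k$ is a fixed smooth nondecreasing cutoff from $0$ to $1$. Extend $r$ as an odd function of $y$. It is strictly increasing.

On $[L_k/2,2L_k]$, each derivative of $r$ is bounded by $D_k$ times a number that depends only on $k$ and the order. Choose $D_k$ so small that the first $k$ derivatives are at most $1/k$ in absolute value there. Then $r$ is smooth at $y=0$ as well. Require also that $\varphi\le L_k^{3/2}N_k^{-3}/k$ on $(0,D_k]$.

For any $n$-term formula and all large $k$, Proposition 5.1 gives a rate $\delta\in[D_k/2,D_k]$ with $E(\delta)\ge ck\,\varphi(\delta)\delta^{3/2}$. Q.E.D.

**Proposition 5.4 A polynomial model.** *Let $\Pi=3u-u^2$ and $g=1-\frac12(x-\frac12)^6$. The lifted rule of [1] has $E(\delta)=\mathcal O(\delta^{9/5})$. No formula with finitely many terms has $E(\delta)=o(\delta^{9/5})$.*

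**Proof:** With $y=\frac12-x$ we have $r=3y^5$, $p=1+y^6$ and $v_0=y^3\sqrt{\frac12+\frac14y^6}$.

*The lifted rule.* Write $\delta=3h^5$ and $\zeta=|y-h|$. The rule is $\bar v=v_0-\Delta$. It satisfies $\Delta\le Ch^3$ and

$$|\bar v|\ge c|y^3-h^3|\ge c\,\zeta(h+\zeta)^2 .$$

By (6), $|\bar v^2-v_\delta^2|\le2\Delta|\bar v|+C\delta\zeta\le Ch^3|\bar v|$. The integrand in Proposition 3.2 is then at most $C\min\{h^3,h^6/\zeta^3\}$. Hence $\ell\le Ch^4$ and $E\le C\delta^{9/5}$.

*Other formulas.* Suppose that an $n$-term formula has $\ell(\delta)=o(\delta^{4/5})$. Fix distinct $\lambda_1,\dots,\lambda_{n+2}\in[1,2]$, and put $\delta_j=3(\lambda_jh)^5$. By (6), as $h\to0$,

$$h^{-3}v_{\delta_j}\big|_{y=h\xi}\ \longrightarrow\ \xi^3F(\lambda_j/\xi),\qquad F(t)=\sqrt{(1-6t^5+5t^6)/2},$$

uniformly for $3\le\xi\le4$.

By (4), $v_{\delta_j}\ge ch^3$ for $y\ge3h$. Apply Proposition 3.3 on $3h\le y\le4h$. It shows that the feedbacks of the formula, scaled in the same way, converge in measure to the same limits. Along a subsequence they converge almost everywhere. At each point of convergence, truncation is eventually inactive.

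Any $n+2$ elements of $v_0+\mathcal V$ are linearly dependent. Normalize the coefficients and pass to a further subsequence. This gives $\sum_j\alpha_jF(\lambda_jt)=0$ on $[\frac14,\frac13]$, with the $\alpha_j$ not all zero. By analyticity the relation holds near $t=0$.

Now $F$ is not a polynomial, since it would have degree three while $F(t)-F(0)=\mathcal O(t^5)$. Thus $\sum_j\alpha_j\lambda_j^k=0$ for infinitely many $k$. This is impossible, because the largest $\lambda_j$ with $\alpha_j\ne0$ dominates. Q.E.D.

Notice that $\Delta$ is of order $\delta^{3/5}$ in this example. The step $\Delta=\mathcal O(\delta)$, which turns the explicit bound of [1, Eq. (95)] into $\mathcal O(\delta^2)$, is not available here.

## 6 Summary and Conclusions

On the class $\mathcal M(D)$, with $D$ small and $n\ge2$, the best $n$-term correction of the zero-discount feedback has worst-case relative error of order $D^{3/2}n^{-3}$. Two explicit terms already give the exponent $3/2$, and no fixed number of terms improves it. To guarantee the error $D^2$ throughout the class, a number of terms of order $D^{-1/6}$ is necessary and sufficient.

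The lower bounds apply to every basis and every choice of coefficients, but only to formulas of the form (1). They do not cover rules in which $\delta$ enters in another way, such as horizontal translations of $u_0$. They also use accuracy over the whole range of initial stocks, as is natural for a global feedback. The upper bound for large $n$ measures the length of a formula and not the work of finding it. Its terms are piecewise continuous and are built from solutions of (2).
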